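# THE DIMENSIONALITY REDUCTION PRINCIPLE IN REGRESSION TYPE PROBLEMS: POLYNOMIAL TIME RATES AND LOW-DEGREE LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

> A regression type function on $[0,1]^d$ that is a sum of $q$-smooth interactions of order $r<d$ can be estimated at the rate $n^{-q/(2q+r)}$ by searching an exponentially large net. We study how much of this reduction of dimension remains without the search. Suppose that the conditional law is known and bi-Lipschitz in its parameter, and that the design density is bounded above and below. A polynomial time estimate then attains, up to a factor $n^{\varepsilon}$, the rate of dimension $d-(d-r+1)2^{-r}$. For one such conditional law, which depends on the covariate, statistics of degree at most $n^c$ cannot improve by a power of $n$ on the rate of dimension $d-d2^{-r}$. The two dimensions agree for $r=1$ and never differ by more than $1/4$. For projection pursuit with sufficiently many known directions, the low-degree bound comes arbitrarily close to dimension $d$. The lower bounds use no unproved hypothesis, but they concern low-degree statistics and not all polynomial time algorithms.

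## 1. Introduction.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations of a pair $(X,Y)$, with $X\in[0,1]^d$. Given $X=x$, the response has density $f(y\mid x,\theta(x))$, where $f$ is known and $\theta$ is an unknown $q$-smooth function. Yatracos (1989) called this a *regression type problem*: the value $\theta(x)$ identifies the conditional law, but need not be its mean or one of its quantiles. We refer to $n^{-q/(2q+D)}$ as the *rate of dimension* $D$.

For a conditional mean with no further structure the optimal rate has dimension $d$ [Stone (1982)]. According to the dimensionality reduction principle of Stone (1985), it should have dimension $r$ when $\theta$ is built from functions of $r$ variables. Stone (1994) established this for interaction models in regression and generalized regression. Horowitz and Mammen (2004) treated additive models with a smooth link. These estimates can be computed, and they rely on the meaning of $\theta(x)$.

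Nicoleris and Yatracos (1997) showed that this meaning is irrelevant to the rate. They asked of the family $f$ only that the $L_1$-distance between two conditional densities be comparable to the distance between their parameters. Their minimum distance estimate attains the rate of dimension $r$ in interaction models, and that of dimension 1 in projection pursuit models. It searches a net with about $\exp\{cn^{r/(2q+r)}\}$ elements, and its implementation was left open in their Remark 4.1. Later general constructions, such as that of Baraud and Birgé (2014), also rest on exhaustive comparisons. We know of no efficient estimate that reduces the dimension under these assumptions alone, and of no lower bound for such estimates.

In this paper both are provided. For $1\le r<d$ put
$$D_-=d-\frac{d}{2^r},\qquad D_+=d-\frac{d-r+1}{2^r}.$$
For every family as above and every design density bounded above and below, the rate of dimension $D_+$ is attained in polynomial time, up to $n^\varepsilon$ (Theorem 5.1). For a particular family, which depends on $x$, no rate of dimension below $D_-$ is attained by statistics of low degree (Theorem 5.2). In this sense, about $d/2^r$ dimensions can be saved in the worst case, instead of $d-r$. For ten covariates and pairwise interactions, the dimension 2 is replaced by a number between 7.5 and 7.75. For a sum of $K$ ridge functions, the worst-case saving available to low-degree statistics tends to zero as $K$ grows.

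## 2. Models, assumptions and two classes of estimates. Earlier methods.

Fix $d\ge2$, $q>0$ and $L>0$. A *component* is a function whose Hölder norm of order $q$ is at most $L$. The function $\theta$ takes values in a known compact interval $G$ and follows one of two models:

1. the *interaction model*, $\theta(x)=\sum_e\psi_e(x_e)$, where $e$ runs over the $r$-subsets of $\{1,\dots,d\}$ and $1\le r<d$;
2. the *projection pursuit model*, $\theta(x)=\sum_{e=1}^K\psi_e(b_e^Tx)$, where the $b_e$ are known unit vectors, any $d$ of them linearly independent.

The $\psi_e$ are components. The assumptions are those of Nicoleris and Yatracos (1997).

(A1) $c_1|s-t|\le\|f(\cdot\mid x,s)-f(\cdot\mid x,t)\|_1\le c_2|s-t|$ for all $x$ and all $s,t\in G$, with $c_1>0$.

(A2) The family $f$ is known.

(A3) The density $g$ of $X$ lies between two known positive constants.

(A4) The Kullback information between $f(\cdot\mid x,s)$ and $f(\cdot\mid x,t)$ is at most $c_3(s-t)^2$.

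**DEFINITION 2.1.** An estimate is *polynomial time* if a randomized algorithm computes it with $n^{O(1)}$ operations on real numbers. Evaluating $f$ counts as one operation. So does evaluating the probability, under $f(\cdot\mid x,t)$, of a separating set $\{f(\cdot\mid x,s)>f(\cdot\mid x,s')\}$. The minimum distance criterion uses the same two operations.

**DEFINITION 2.2.** A statistic has *degree at most* $k$ if it is a sum of arbitrary square integrable functions, each involving at most $k$ of the $n$ observations.

This is the sample-wise degree of Brennan, Bresler, Hopkins, Li and Schramm (2021). Failure of low-degree statistics is a standard form of evidence, though not a proof, that efficient algorithms fail [Schramm and Wein (2022)].

Computational barriers are known for index models in growing dimension [Damian, Pillaud-Vivien, Lee and Bruna (2024); Oko, Song, Suzuki and Wu (2024)] and for graphons, where the design is latent [Luo and Gao (2024)]. Here the dimension is fixed and the design is observed. For $r=1$, our exponent $d/2$ corresponds to the familiar threshold of tensor completion and noisy parity problems [Barak and Moitra (2016); Montanari and Sun (2018); Bresler and Harbuzova (2026)]. Overlapping interactions and ridge functions lead beyond that threshold.

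The upper bound draws on four known ideas:

- the Cauchy–Schwarz argument for cylinder intersections [Babai, Nisan and Szegedy (1992)];
- weak regularity and boosting [Frieze and Kannan (1999); Trevisan, Tulsiani and Vadhan (2009)];
- the noisy power method [Hardt and Price (2014)];
- separating sets [Yatracos (1985)].

The lower bound uses the cumulant method of Schramm and Wein (2022), in a dual form like that of Sohn and Wein (2025).

The letters $c,C$ denote positive constants that do not depend on $n$ or $\theta$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every power of $n$, uniformly in $\theta$. Proofs are collected in the Appendix.

## 3. Two general results.

For arrays indexed by $\{1,\dots,m\}^d$ let $\langle W,F\rangle=m^{-d}\sum_iW(i)F(i)$, with norm $\|\cdot\|$. A *cylinder of order* $r$ is a product of $\pm1$-valued functions of at most $r$ indices each. The convex hull $\mathcal C_r$ of these cylinders is closed under products and under averaging over an index. It contains every product of $[-1,1]$-valued functions of at most $r$ indices.

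An array $W$ is *observed at level* $v$ if one can draw independent random arrays with mean $W$ and with covariance matrix at most $vI$. Put
$$\kappa(d,r)=\min\{d-r,\ (d-r+1)2^{-r}\},$$
so that $D_+=d-\kappa(d,r)$ for $1\le r<d$.

**PROPOSITION 3.1.** *Fix $0\le r\le d$ and $\alpha,\varepsilon,C>0$. There is $\beta>0$ with the following property. Let $m\le n$ and $|W|\le C$, and let $W$ be observed at level $v\le Cm^{\kappa(d,r)}n^{-\varepsilon}$. From $(\log n)^{O(1)}$ draws one can compute in polynomial time a cylinder $F$ of order $r$ such that, if $\max_{F^*\in\mathcal C_r}\langle W,F^*\rangle\ge\alpha$, then $\langle W,F\rangle\ge\beta$ w.o.p.*

**LEMMA 3.1.** *Let $\sigma$ be a random parameter with finitely many values. Given $\sigma$, let $Z_1,\dots,Z_n$ be independent with density $1+u_\sigma$ relative to a probability $P_0$, where $|u_\sigma|\le1/2$. Let $\zeta(\sigma)$ have mean zero, and let $a_t(z_1,\dots,z_t)$ be the joint cumulant of $\zeta,u_\sigma(z_1),\dots,u_\sigma(z_t)$. Every statistic $T$ of degree at most $k$ satisfies*
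$$(ET\zeta)^2\le ET^2\sum_{t=1}^k(2n)^t\int a_t^2\,dP_0^t .$$

## 4. Construction of an unfavorable family.

We want responses that say nothing about one component unless all the others are known. It is natural to let them reveal $e^{i\omega\theta(x)}$, which is a product over the components. However, $\theta$ is continuous. Two nearby observations would then reveal a small increment of $\theta$, which is again a sum. The construction below avoids this by using a fixed finite stock of products and varying only their weights.

Both models are treated together. Let $E$ be the set of indices $e$, and let $\pi_ex$ be $x_e$ or $b_e^Tx$. Put $r=1$ in the second case. Define the set of *positions* $\mathcal U=E\times\{0,1\}^r$ and the polytope
$$\Delta=\Big\{\phi\in[0,1]^{\mathcal U}:\sum_o\phi_{e,o}=1\text{ for every }e\Big\}.$$
For an even integer $N$, a *type* is a vector $\tau=(\tau_e)_{e\in E}$ with $\tau_e\in\mathbb Z_N^r$. Suppose we are given a finite alphabet $\mathcal A$ and numbers $V(e,j,a)\in(0,1/(2|E|))$, for $j\in\mathbb Z_2^r$ and $a\in\mathcal A$. Set
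$$s_{\tau,\phi}(\sigma)=\sum_{u=(e,o)}\phi_u\,V(e,\ \tau_e+o \bmod 2,\ \sigma_u),\qquad\sigma\in\mathcal A^{\mathcal U}.$$

**LEMMA 4.1.** *For every integer $J\ge1$ and every even $N$ one can choose:*

- *an alphabet $\mathcal A$ with a strictly positive probability law, and distinct numbers $V$;*
- *finitely many labels $\lambda$, each with a type and with a set $U_\lambda\subset\mathcal U$ that contains a position of every $e$;*
- *functions $h_{\lambda,u}$ from $\mathcal A$ to the unit circle,*

*so that the following hold, with $F_\lambda(\sigma)=\prod_{u\in U_\lambda}h_{\lambda,u}(\sigma_u)$.*

(i) *For a random letter $a$, $E\prod_{\lambda,u}h_{\lambda,u}(a)^{\nu_{\lambda,u}}=0$ for all integers $\nu_{\lambda,u}$ with $0<\sum|\nu_{\lambda,u}|\le J$.*

(ii) *There are weights $\omega_\lambda(\tau,\phi)\in[0,1/2]$, zero unless $\lambda$ has type $\tau$, for which $\Phi_{\tau,\phi}=(\omega_\lambda F_\lambda)_\lambda$ satisfies, for all $\tau,\phi,\sigma,\sigma'$,*
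$$c\,|s_{\tau,\phi}(\sigma)-s_{\tau,\phi}(\sigma')|\le|\Phi_{\tau,\phi}(\sigma)-\Phi_{\tau,\phi}(\sigma')|\le C\,|s_{\tau,\phi}(\sigma)-s_{\tau,\phi}(\sigma')|.$$

THE PRIOR. For each *scale* $\delta=2^{-\ell}$, $\ell\ge1$, let $m=\lceil c_0\delta^{-1/q}\rceil$. Let $\chi\ge0$ be infinitely differentiable and supported in $(-1,1)^r$, with integer translates that sum to 1. Take independent random letters $\sigma_{e,i}$, $i\in\mathbb Z^r$, of which only finitely many matter, and define
$$\theta_\sigma(x)=\delta\Big\{\frac54+\sum_e\sum_iV(e,\ i\bmod2,\ \sigma_{e,i})\,\chi(m\pi_ex-i)\Big\}.\tag{4.1}$$
The values of $\theta_\sigma$ lie in $[\delta,2\delta]$. Its components have Hölder norm at most $C\delta m^q$, so it belongs to the model when $c_0$ and $\delta$ are small.

Write $i_e(x)=\lfloor m\pi_ex\rfloor$ and call $(i_e(x))_e$ the *cell vector* of $x$. Its residue modulo $N$ is the type $\tau(x)$. Put $\sigma[x]_{e,o}=\sigma_{e,i_e(x)+o}$ and $\phi(x)_{e,o}=\chi(m\pi_ex-i_e(x)-o)$. Then $\phi(x)\in\Delta$ and
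$$\theta_\sigma(x)=\delta\{5/4+s_{\tau(x),\phi(x)}(\sigma[x])\}.$$

**LEMMA 4.2.** *There is one family $f$, with $G=[0,1]$ and with finitely many values of $Y$, that satisfies* (A1), (A2), (A4) *and has the following property at every scale. For uniform $X$, the law of $(X,Y)$ under $\theta_\sigma$ has density $1+u_\sigma$ relative to a probability $P_0$ not depending on $\sigma$. For each $(x,y)$, the function $\sigma\mapsto u_\sigma(x,y)$ is the real or imaginary part of some $F_\lambda(\sigma[x])$, with $\lambda$ of type $\tau(x)$, multiplied by a number in $[-\delta/4,\delta/4]$.*

Fix $x_0$ and let $\zeta$ be a function of $\sigma[x_0]$. Let $\Omega_t$ be the set of $(x_1,\dots,x_t)$ at which the cumulant $a_t$ of Lemma 3.1 is nonzero for some $y_1,\dots,y_t$.

**LEMMA 4.3.** *The volume of $\Omega_t$ is at most $(Ct)^{Ct}m^{-tD'}$, uniformly in $x_0$, in each of these cases:*

(a) *the interaction model, with $J=2^r$, $N=2$ and $D'=D_-$;*

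(b) *the projection pursuit model, with any $D'<d$, any $K\ge K_0(d,D')$ and suitable $J,N$.*

## 5. The estimate and the bounds on the rate.

The estimate for the interaction model is built by repeatedly halving a uniform error bound. Suppose that a function $\theta_0$ with $\|\theta-\theta_0\|_\infty\le\delta\le C$ is known, and put $u^*=(\theta-\theta_0)/\delta$. Divide the cube into $m^d$ equal cells $Q_i$, with $m\le n$. Let $\bar u(i)$ be the average of $u^*$ over $Q_i$. Arrays are identified with step functions.

For $U\subset\{1,\dots,d\}$ with $|U|\le r$, a *$U$-slab* is a union of all cells having the same indices in $U$. A *batch* consists of $\lceil\delta^{-2}m^{D_+}n^\varepsilon\rceil$ observations not used before.

**LEMMA 5.1.** *Assume* (A1)–(A3). *For every $\eta>0$ there is $\eta'>0$ with the following property. Let the average of $|u^*-b-h|$ over a $U$-slab be at most $\eta'$. Here $b$ is a known array, and $h$ is an unknown sum of at most $2^d$ arrays, each bounded by $2^d$ and depending on at most $r-|U|$ indices outside $U$. From $(\log n)^{O(1)}$ batches one can compute in polynomial time an array $\tilde u$ such that, w.o.p., the average of $|\tilde u-\bar u|$ over the slab is at most $\eta$.*

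Call $(\theta_0,\delta,m)$ a *stage* if:

- $\theta_0$ is a known sum of piecewise polynomials in $r$ variables, and $\|\theta-\theta_0\|_\infty\le\delta$;
- $\theta-\theta_0$ oscillates by at most $\eta_*\delta$ on each cell;
- $m\le C_*\delta^{-1/q}$.

**LEMMA 5.2.** *Assume* (A1)–(A3). *If $\eta_*$ is a small enough constant and $C_*$ is then large enough, a stage with bound $\delta$ and $(\log n)^{O(1)}$ batches yield in polynomial time, w.o.p., a stage with bound $\delta/2$.*

**THEOREM 5.1.** *In the interaction model, under* (A1)–(A3), *there is for every $\varepsilon>0$ a polynomial time estimate $\hat\theta_n$ with*
$$\sup_\theta\big(E\|\hat\theta_n-\theta\|_\infty^2\big)^{1/2}\le Cn^{-q/(2q+D_+)+\varepsilon}.$$

**THEOREM 5.2.** *Consider either*

(a) *the interaction model and any $0<D<D_-$, or*

(b) *any $0<D<d$ and the projection pursuit model with $K\ge K_0(d,D)$.*

*There is a problem satisfying* (A1)–(A4), *with $G=[0,1]$, uniform $X$, finitely many values of $Y$ and a family that depends on $x$ but not on $n$, for which the following holds. There are $c>0$, numbers $\delta_n\asymp n^{-q/(2q+D)}$ and priors on functions of the model with values in $[\delta_n,2\delta_n]$, such that for large $n$*
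$$E\{T-\theta(x)\}^2\ge(1-o(1))\operatorname{Var}\theta(x)\ge c\,\delta_n^2,$$
*uniformly in $x$ and in statistics $T$ of degree at most $n^c$. Expectation and variance include the prior.*

Thus low-degree statistics do asymptotically no better than the prior mean, which ignores the data.

**COROLLARY 5.1.** *In the interaction model with $(d,r)\ne(2,1)$, one may take $D>r$ in Theorem* 5.2. *Under its priors, every estimate whose values have degree at most $n^c$ then has integrated mean squared error at least $c\delta_n^2$. The minimum distance estimate, truncated to $[\delta_n,2\delta_n]$, has error $o(\delta_n^2)$. For $(d,r)=(2,1)$, Theorem* 5.1 *gives Stone's rate up to $n^\varepsilon$.*

**REMARK 5.1.** The two theorems concern different classes: the estimate of Theorem 5.1 is not claimed to have low degree. The difference $D_+-D_-=(r-1)2^{-r}\le1/4$ remains open for $r\ge2$.

**REMARK 5.2.** The lower bounds describe the worst family allowed by (A1)–(A4). They do not conflict with the efficient estimates available for means or exponential families. Their proof uses the dependence of the family on $x$, and we do not know whether they hold without it.

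## APPENDIX

**PROOF OF PROPOSITION 3.1.** After rescaling, $|W|\le1$. Levels obey three rules.

1. Restriction to a slice, multiplication by a known array bounded by 1, and known orthogonal projections do not raise the level.
2. Averaging over one index divides the level by $m$.
3. The entrywise product of independent draws of two bounded arrays has level $C(v+v^2)$.

For the third rule, the covariance of the product is $\Sigma\circ\Sigma'+\Sigma\circ W'W'^T+WW^T\circ\Sigma'$. By Schur's product theorem, $\Sigma\circ S\preceq v\operatorname{diag}(S)$ whenever $S\succeq0$.

For a given $F$ bounded by 1, a draw estimates $\langle W,F\rangle$ with variance at most $vm^{-d}\le Cn^{-\varepsilon}$. The median of $\log^2n$ such estimates is within $o(1)$ w.o.p. It therefore suffices to produce, with probability at least $1/2$, a list of polynomial length containing a good cylinder: repeat $\log^2n$ times and select the best. Throughout, a step that depends on earlier results uses fresh draws, while parallel steps share their draws.

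For $r=0$ the list is $\{1,-1\}$. For $r=d$ take the sign of one draw. Now let $1\le r<d$ and use induction on $d$. Note that $\kappa(d,r)\le d/2$.

Write an index as $(x,z)$, with $z$ its last entry, and let $E_z$ denote averaging over $z$. Call $b$ *admissible* if every slice $b_z$ is a cylinder of order $r-1$. Such a $b$ is a cylinder of order $r$. For $|R|\le2$ observed at level $v$, put
$$\mathcal E(R,b)=\|E_z(Rb)\|^2 .$$
By the three rules, two draws estimate $\mathcal E(R,b)$ with variance at most $C(vm^{-d}+v^2m^{-d-1})=o(1)$.

*Step 1. There is $\gamma>0$ such that, if $\mathcal E(R,b^*)\ge\alpha^2/4$ for some admissible $b^*$, one can find w.o.p. an admissible $b$ with $\mathcal E(R,b)\ge\gamma$.* Again a list suffices.

Let $r\ge2$. We have
$$\mathcal E(R,b^*)=E_{z,z'}\langle R_zR_{z'},\,b^*_zb^*_{z'}\rangle .$$
So for some $z'$ the term on the right is at least $\alpha^2/8$ for a fraction at least $\alpha^2/32$ of the $z$. The array $R_zR_{z'}$ is observed at level $C(v+v^2)$, and $\kappa(d-1,r-1)=2\kappa(d,r)$. Induction gives cylinders $b_z$ of order $r-1$ with $\langle R_zR_{z'},b_z\rangle\ge c$ for these $z$. For the other $z$, choosing the sign of $b_z$ makes the inner product at least $-o(1)$. Hence $\langle E_z(Rb),R_{z'}\rangle\ge c$, and so $\mathcal E(R,b)\ge c$. All $z'$ are tried.

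Let $r=1$. Regard $R$ as an $m\times m^{d-1}$ matrix and put $H=m^{-d}RR^T$. For a sign vector $b$, $\mathcal E(R,b)=b^THb/m$. The entries of $H$ are at most $4/m$ in absolute value, and its largest eigenvalue $\lambda$ lies in $[\alpha^2/4,4]$. Let $w$ be a corresponding unit eigenvector.

Two independent draws give an unbiased $\hat H=m^{-d}\hat R\hat R'^T$. For Euclidean unit vectors $u,u'$,
$$\operatorname{Var}(u'^T\hat Hu)\le m^{-2d}(8vm^d+v^2m^{d-1})\le Cn^{-\varepsilon}/m .$$
Start from each basis vector $u_0$; one of them has $|w^Tu_0|\ge m^{-1/2}$. Iterate $u_{k+1}=\hat H_ku_k/|\hat H_ku_k|$ for $k\le\log_2m+1$, with fresh draws. For the good start, Chebyshev's inequality shows that with probability $1-o(1)$, at all steps,
$$|(\hat H_k-H)u_k|\le n^{-\varepsilon/4},\qquad|w^T(\hat H_k-H)u_k|\le n^{-\varepsilon/4}m^{-1/2}.$$
As long as $|Hu_k|\le\lambda/4$, the quantity $|w^Tu_k|$ at least doubles. So $y=Hu_k$ has $|y|>\lambda/4$ for some $k$.

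The entries of $y$ are at most $4m^{-1/2}$ in absolute value. Hence $b=\operatorname{sign}(\hat H_ku_k)$ satisfies
$$b^THu_k\ge\sqrt m\,(|y|^2/4-2n^{-\varepsilon/4})\ge c\sqrt m .$$
By the Cauchy–Schwarz inequality for $H$, $b^THb\ge cm$.

*Step 2. Refinement.* Keep a list $\mathbf b=(b_1,\dots,b_k)$ of admissible arrays, initially empty. Let $\Pi$ be the orthogonal projection on the functions of $(x,\mathbf b(x,z))$. Then $R=W-\Pi W$ is bounded by 2 and observed at level $v$. Run Step 1. If the estimate of $\mathcal E(R,b)$ exceeds $\gamma/2$, append $b$ and repeat; otherwise stop.

The array $b\,E_z(Rb)$ lies in the range of the new projection. So each addition raises $\|\Pi W\|^2$ by at least $\mathcal E(R,b)\ge\gamma/3$, and $k\le3/\gamma$. On stopping, $\mathcal E(R,b^*)<\alpha^2/4$ for all admissible $b^*$.

*Step 3. Removing $z$.* Let $F^*$ be a cylinder with $\langle W,F^*\rangle\ge\alpha$. It is a sign function of $x$ times an admissible array. Thus $\langle R,F^*\rangle<\alpha/2$.

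For $t\in\{-1,1\}^k$ let $I_t=\prod_j(1+t_jb_j)/2\in\mathcal C_r$. Put $p_t=E_zI_t$, $W_t=E_z(WI_t)$ and $F_t=E_z(F^*I_t)$. With $0/0=0$,
$$\alpha/2\le\langle\Pi W,F^*\rangle=\sum_t\langle W_t,F_t/p_t\rangle .$$
We have $|W_t|,|F_t|\le p_t$. Replacing $1/p_t$ by $\sum_{j<M}(1-p_t)^j$ therefore changes each term by at most $\max_pp(1-p)^M\le1/M$. Take $M=\lceil2^{k+2}/\alpha\rceil$. Since $F_t\sum_{j<M}(1-p_t)^j\in2^M\mathcal C_r$, some $W_t$ has inner product at least $c$ with a cylinder of order $r$ in $d-1$ indices.

The array $W_t$ is observed at level $v/m$, and $\kappa(d,r)-1\le\kappa(d-1,r)$. Induction gives a cylinder $a$ with $\langle W,aI_t\rangle=\langle W_t,a\rangle\ge c$. Expanding $I_t$, one of the cylinders $\pm a\prod_{j\in S}b_j$, $S\subset\{1,\dots,k\}$, does as well. List these for all $t$. □

**PROOF OF LEMMA 3.1.** Given $\sigma$ and the sample, let $B_i$ be independent, equal to 2 with probability $1/\{2(1+u_\sigma(Z_i))\}$ and to 0 otherwise. Then $B_i^2=2B_i$ and $E\{B_ih(Z_i)\mid\sigma\}=\int h\,dP_0$. Put
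$$\Psi=\sum_{1\le|I|\le k}a_{|I|}(Z_I)\prod_{i\in I}B_i .$$
By multilinearity, $a_t$ has $P_0$-integral zero in each argument. So the terms of $\Psi$ are orthogonal, and $E\Psi^2=\sum_t\binom nt2^t\int a_t^2\,dP_0^t$.

By Hoeffding's decomposition under $P_0^n$, $T$ is a sum of functions $T_S(Z_S)$, $|S|\le k$, with $P_0$-integral zero in each argument. Terms of $\Psi$ with $I\not\subset S$ are orthogonal to $T_S$. Hence
$$ET_S\Psi=\int T_S\sum_{\emptyset\ne I\subset S}a_{|I|}(z_I)\,E\prod_{i\in S\setminus I}u_\sigma(z_i)\,dP_0^{|S|}=\int T_S\,E\Big\{\zeta\prod_{i\in S}u_\sigma(z_i)\Big\}dP_0^{|S|}.$$
The second equality is the relation between moments and cumulants, with $E\zeta=0$. The right side is $ET_S\zeta$. Thus $ET\zeta=ET\Psi$, and the Cauchy–Schwarz inequality concludes the proof. □

**PROOF OF LEMMA 4.1.** Let $w=|\mathcal U|$ and fix a prime $p>\max\{2J,(w+1)!\}$. For each type, and each $U\subset\mathcal U$ containing a position of every $e$, create $M$ labels, with $M$ large. Let $S$ be the number of integer arrays $\nu$ with $\sum|\nu_{\lambda,u}|\le J$. Take $|\mathcal A|=64S^4$, which is polynomial in $M$.

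Choose the numbers $V$ algebraically independent over $\mathbb Q$. Let $h_{\lambda,u}(a)=\exp\{2\pi iH_\lambda(u,a)/p\}$, with all $H_\lambda(u,a)$ independent and uniform modulo $p$. We show that with positive probability both properties can be met.

*Property* (i). Let $h^\nu$ denote the product in (i). Let $\mathbf G$ be the $S\times S$ matrix with entries $|\mathcal A|^{-1}\sum_ah^\nu(a)\overline{h^{\nu'}(a)}$. By Chebyshev's inequality, with probability at least $3/4$ all its off-diagonal entries have modulus at most $1/(4S)$.

Let $\mathbf e$ be the basis vector of $\nu=0$. The solution of $\mathbf Gy=\mathbf e$ then satisfies $\|y-\mathbf e\|_1\le1/3$. The function $\varrho=|\mathcal A|^{-1}\sum_\nu y_\nu\overline{h^\nu}$ has positive real part, and $\sum_a\varrho(a)h^\nu(a)=1\{\nu=0\}$. The set of $\nu$ is symmetric, so $\operatorname{Re}\varrho$ satisfies the same equations. It is the required law.

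*Few relations.* Fix a type and omit it from the notation. Fix $\phi\in\Delta$, with support $U$. For a pair $\sigma,\sigma'$ define the *difference vector*
$$D(u,a)=1\{\sigma_u=a\}-1\{\sigma'_u=a\},\qquad u\in U,\ a\in\mathcal A .$$
Then $s_\phi(\sigma)-s_\phi(\sigma')=\sum D(u,a)\phi_uV_u(a)$. The numbers $V_u(a)$ are distinct members of the algebraically independent collection, because different positions have different pairs $(e,\tau_e+o\bmod2)$. Call $D$ *null* if the sum is zero.

The null vectors span a rational space of dimension $k\le w$. Indeed, the field generated by the $\phi_u$ and the $\phi_uV_u(a)$ has a set of at most $|U|+|U||\mathcal A|-k$ generators. It contains $|U||\mathcal A|$ algebraically independent numbers, so $k\le|U|$.

A difference vector that is not null lies outside this span. It also lies outside the span modulo $p$, since a nonzero minor of order $k+1$ with entries $0,\pm1$ is smaller than $p$ in absolute value.

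Consider a pair with $s_\phi(\sigma)\ne s_\phi(\sigma')$ and a label of the given type with $U_\lambda=U$. With probability at least $p^{-w}/2$, $H_\lambda$ is orthogonal modulo $p$ to all null vectors but not to the difference vector of the pair. In that event
$$F_\lambda\text{ is a function of }s_\phi,\qquad F_\lambda(\sigma)\ne F_\lambda(\sigma').\tag{A.1}$$

*Property* (ii). The hyperplanes $\{\phi:s_\phi(\sigma)=s_\phi(\sigma')\}$ cut $\Delta$ into polytopes with at most $|\mathcal A|^C$ vertices in all, where $C$ does not depend on $M$. The probability that (A.1) fails for all labels, for some type, vertex and pair, is at most $C|\mathcal A|^C\exp(-Mp^{-w}/2)$. This is less than $1/4$ for large $M$. Fix a choice of the $H_\lambda$ that is good here and in the proof of (i).

For $\lambda$ of the given type and any $\phi\in\Delta$, define
$$\omega_\lambda(\phi)=\min\{|s_\phi(\sigma)-s_\phi(\sigma')|:F_\lambda(\sigma)\ne F_\lambda(\sigma')\}.$$
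The upper bound in (ii) is immediate.

For the lower bound, write $\phi=\sum_j\alpha_j\phi_j$ as a convex combination of at most $w+1$ vertices of a polytope containing it. No difference changes sign on that polytope. So for every pair
$$|s_\phi(\sigma)-s_\phi(\sigma')|=\sum_j\alpha_j|s_{\phi_j}(\sigma)-s_{\phi_j}(\sigma')|.\tag{A.2}$$
Take a pair for which the left side equals $\rho>0$. Let $j$ index the largest term, so that $\alpha_j\ge\rho/(w+1)$. Take $\lambda$ satisfying (A.1) at $\phi_j$.

Every pair separated by $F_\lambda$ is separated by $s_{\phi_j}$. The separation is at least a constant, because there are finitely many vertices and pairs. By (A.2), $\omega_\lambda(\phi)\ge c\alpha_j\ge c\rho$. Finally, $|F_\lambda(\sigma)-F_\lambda(\sigma')|\ge2\sin(\pi/p)$. □

**PROOF OF LEMMA 4.2.** Fix $\tau,\phi$, and regard complex coordinates as pairs of real ones. Let $\mathcal T\subset[1,2]$ consist of $1$, $2$ and the points $5/4+s_{\tau,\phi}(\sigma)$, which lie in $[5/4,7/4]$. Map
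$$1\mapsto(1,0),\qquad2\mapsto(2,0),\qquad5/4+s_{\tau,\phi}(\sigma)\mapsto(3/2,\Phi_{\tau,\phi}(\sigma)).$$
By Lemma 4.1(ii), this map is well defined and bi-Lipschitz, uniformly in $\tau,\phi$.

Extend it linearly across the gaps of $\mathcal T$. For the $j$th gap add a coordinate equal to $\operatorname{dist}(\cdot,\mathcal T)$ on that gap and to zero elsewhere. Padding with zeros gives Lipschitz curves $\Gamma_{\tau,\phi}:[1,2]\to\mathbb R^{N_0}$, with $N_0$ fixed.

These curves are uniformly bi-Lipschitz. Within one closed gap, the linear part gives the lower bound. Otherwise let $\rho,\rho'$ be the distances of $t,t'$ from $\mathcal T$. The added coordinates give the lower bound $\max(\rho,\rho')$. Passing to the nearest points of $\mathcal T$ gives $c|t-t'|-C(\rho+\rho')$. One of these two bounds is at least $c'|t-t'|$.

Now put $\Gamma_x(0)=0$ and
$$\Gamma_x(t)=\delta\,\Gamma_{\tau(x),\phi(x)}(t/\delta),\qquad\delta\le t\le2\delta,$$
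where $\tau(x)$ and $\phi(x)$ are those of scale $\delta$. The pieces join continuously. On each piece, the first coordinate increases by at least half the length of any subinterval that contains an endpoint. It therefore increases by at least $(t'-t)/2$ between points $t<t'$ of different pieces. So $\Gamma_x$ is bi-Lipschitz on $[0,1]$, uniformly in $x$, and its coordinates are bounded by 1. Define
$$f(\pm j\mid x,t)=\frac{1\pm\Gamma_{x,j}(t)/2}{2N_0},\qquad j=1,\dots,N_0 .$$
Assumption (A1) follows. The probabilities are bounded below, so (A4) follows on comparing Kullback information with the chi-square distance.

Finally, $\Gamma_x(\theta_\sigma(x))=\delta\,(3/2,\Phi_{\tau(x),\phi(x)}(\sigma[x]),0)$. Let $P_0$ be the law obtained by replacing $\Phi$ with zero. □

**PROOF OF LEMMA 4.3.** By multilinearity it suffices to consider the cumulant of $\zeta$ and variables $F_{\lambda_i}(\sigma[x_i])^{\epsilon_i}$, where $\epsilon_i=\pm1$ and $\lambda_i$ has type $\tau(x_i)$.

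Call two points *$e$-close* if their values of $i_e$ differ by at most 1 in each entry. Points that are not $e$-close share no letter of component $e$. For nonempty $I\subset\{1,\dots,t\}$, call $e$ *free* if no point of $I$ is $e$-close to a point outside $I$, including $x_0$. For $I'\subset I$, let $\mu_\lambda$ be the signed measure that puts mass $\epsilon_i$ at the cell vector of $x_i$, for each $i\in I'$ with $\lambda_i=\lambda$.

*Claim. Suppose that $|I|\le J$ and that, for every $I'\subset I$, each nonzero $\mu_\lambda$ has a nonzero $e$-marginal for some free $e$. Then the cumulant is zero.*

If all $\mu_\lambda$ vanish, the product of the variables in $I'$ is identically 1. Otherwise let the $e$-marginal of $\mu_\lambda$ be nonzero at $j$, with $e$ free, and choose $u=(e,o)\in U_\lambda$. The letter $\sigma_{e,j+o}$ enters the product through a factor $h^\nu$ with $\nu_{\lambda,u}\ne0$ and $\sum|\nu|\le J$. No variable outside $I$ involves this letter. By Lemma 4.1(i), the product has conditional mean zero given the variables outside $I$.

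In both cases the mixed moments of $I'$ and any set of outside variables factorize. So the cumulant is the same as if $I$ were independent of the rest, namely zero.

(a) We use a standard fact about null designs; compare Frankl and Pach (1983). *A nonzero finitely supported signed measure on a product, all of whose marginals of order $s$ vanish, has at least $2^{s+1}$ atoms.* Its total mass is zero, so it has two atoms, which settles $s=0$. These atoms differ in some coordinate. The two corresponding slices have vanishing marginals of order $s-1$, and induction applies.

Fix a coordinate $j$. Join two of $x_0,\dots,x_t$ if their cell indices in that coordinate differ by at most 1. Suppose that a connected component $I$ avoids $x_0$ and has fewer than $2^r$ points. Every $e\ni j$ is free.

If a nonzero $\mu_\lambda$ had vanishing marginals for all $e\ni j$, one of its slices in coordinate $j$ would be nonzero with vanishing marginals of order $r-1$. That slice would have at least $2^r$ atoms, which is impossible. The claim therefore applies.

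Hence on $\Omega_t$, for every $j$, at most $t2^{-r}$ connected components avoid $x_0$. A spanning forest then has at least $t(1-2^{-r})$ edges. There are at most $(t+1)^t$ forests. For uniform points, a given forest with $l$ edges is present with probability at most $(3/m)^l$. The $d$ coordinates are independent, and (a) follows.

(b) Let $J=\lceil3d/(d-D')\rceil$. Link two points if they are $e$-close for at least $d$ values of $e$. Linked points are within $C/m$ of each other. Call the connected components *groups*. Call a group *small* if it avoids $x_0$ and has fewer than $J$ points.

A small group has diameter at most $CJ/m$. Choose $N$ so large that two of its points with the same type have the same cell vector. Each $\mu_\lambda$ then has at most one atom. By the claim, on $\Omega_t$ no small group has a free $e$.

So for each $e$ a small group has a *witness*: an outside point that is $e$-close to one of its members. A point can be a witness for at most $Jd$ values of $e$. Select $\lceil K/(Jd)\rceil$ distinct witnesses belonging to distinct $e$.

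Mark $x_0$, and mark every other point independently with probability $1/J$. Then mark one point in each group of size at least $J$ that avoids $x_0$. Also mark one point in each small group that had fewer than $d$ of its selected witnesses marked in the first round. For $K\ge K_0(d,D')$, a given small group needs this with probability at most $1/J$. So some outcome marks at most $3t/J$ of $x_1,\dots,x_t$.

The unmarked points can now be ordered so that each lies in a ball of radius $C/m$ determined by marked or earlier points. The ball is given either by a link or by $d$ marked witnesses with their linearly independent directions. There are at most $(Ct)^{Ct}$ such schemes. Each describes a set of volume at most $C^tm^{-dt(1-3/J)}\le C^tm^{-tD'}$. □

**PROOF OF LEMMA 5.1.** Let $[u]_x$ be the point nearest to $u$ in the interval $\{s\in[-1,1]:\theta_0(x)+\delta s\in G\}$. This interval contains $u^*(x)$. Let $P_{x,u}$ be the conditional law with parameter $\theta_0(x)+\delta[u]_x$.

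Let $\gamma$ be a small multiple of $\eta$. For $s,t\in\gamma\mathbb Z\cap[-1,1]$, let $A_{s,t}(x)$ be the separating set of $P_{x,s}$ and $P_{x,t}$. Define
$$\xi(x,y)=\delta^{-1}\big(1\{y\in A_{s,t}(x)\}-P_{x,0}(A_{s,t}(x))\big)_{s,t},$$
and let $\mu_x(u)$ be the mean of $\xi$ under $P_{x,u}$. By (A1), using the grid points nearest to $[u]_x$ and $[u']_x$,
$$\tfrac{c_1}2\big|[u]_x-[u']_x\big|-(c_1+c_2)\gamma\le|\mu_x(u)-\mu_x(u')|_\infty\le\tfrac{c_2}2|u-u'|.\tag{A.3}$$
All $\mu_x(u)$ lie in a fixed Euclidean ball, and $|\xi|\le C/\delta$. Put $\mu^*(x)=\mu_x(u^*(x))$. For vector functions let $\|\nu\|_g^2$ be the average of $g|\nu|^2$ over the slab.

Round the summands of $h$ to multiples of $\eta'$, and call their sum $h'$. For small $\eta'$, the function $\mu'(x)=\mu_x(b(x)+h'(x))$ satisfies $\|\mu'-\mu^*\|_g\le\gamma/2$. The rounded summands have a bounded number of joint level sets. Each has its indicator in $\mathcal C_{r-|U|}$. On each, $h'$ is constant, with a value in a known finite set.

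We maintain a function $\nu$ with values in the ball, starting from zero. For each possible value $u$ of $h'$, put $\nu_u(x)=\mu_x(b(x)+u)-\nu(x)$. For the cells of the slab define
$$W_u(i)=m^dE\big[1\{X\in Q_i\}\,\nu_u(X)^T\{\xi(X,Y)-\nu(X)\}\big].$$
This array is bounded, and $\langle W_u,F\rangle=\langle F\nu_u,\mu^*-\nu\rangle_g$. Each observation falls in one cell only. So the empirical version of $W_u$ from one batch has level at most $Cm^{d-D_+}n^{-\varepsilon}$. Since $d-D_+\le\kappa(d-|U|,r-|U|)$, Proposition 3.1 applies.

If $\|\mu^*-\nu\|_g>\gamma$, then $\langle\mu'-\nu,\mu^*-\nu\rangle_g\ge\gamma^2/2$. Splitting over the level sets shows that some $W_u$ has inner product at least a constant $\alpha$ with an element of $\mathcal C_{r-|U|}$. The proposition then yields $F$ with $\langle W_u,F\rangle\ge\beta$.

Run it for every $u$ and estimate the resulting inner products. If none exceeds $\beta/2$, stop. Otherwise take a pair $(u,F)$ for which one does, and replace $\nu$ by the pointwise projection of $\nu+\rho F\nu_u$ on the ball. This lowers $\|\mu^*-\nu\|_g^2$ by at least $2\rho\beta/3-C\rho^2$, a positive constant for small fixed $\rho$. So the process stops after a bounded number of rounds, with $\|\mu^*-\nu\|_g\le\gamma$.

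For each $x$ choose the grid point $s$ that minimizes $|\mu_x(s)-\nu(x)|_\infty$. By (A.3),
$$|[s]_x-u^*(x)|\le C\{|\nu(x)-\mu^*(x)|+\gamma\},$$
with $C$ independent of $\gamma$. By (A3) and the choice of $\gamma$, the average error over the slab is at most $\eta/2$. Let $\tilde u(i)$ be the mean of $[s]_x$ over $n$ uniform random points of $Q_i$. Hoeffding's inequality completes the proof. □

**PROOF OF LEMMA 5.2.** Let $E_S$ denote averaging over the indices in $S$, and put
$$\bar u_S=\sum_{U\subset S}(-1)^{|S\setminus U|}E_{U^c}\bar u .$$
The array $\bar u$ is a sum of functions of $r$ indices, so $\bar u=\sum_{|S|\le r}\bar u_S$. Each $\bar u_S$ depends only on the indices in $S$ and is bounded by $2^d$. Expanding $\prod_{j\in U}(I-E_{\{j\}})\bar u$ gives
$$\bar u=\sum_{S\supset U,\ |S|\le r}\bar u_S-\sum_{U'\subsetneq U}(-1)^{|U\setminus U'|}E_{U\setminus U'}\bar u.\tag{A.4}$$

Choose a small $\eta_r$. For $s=r,\dots,0$, let $\eta_s'$ correspond to $\eta_s$ in Lemma 5.1, and put $\eta_{s-1}=\min(\eta_s,2^{-d-1}\eta'_s)$. Take $\eta_*\le\eta_{-1}$.

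By induction on $|U|\le r$, we construct arrays $\tilde u_U$ whose average distance from $\bar u$ is at most $\eta_{|U|}$ on *every* $U$-slab. In (A.4), take the first sum as $h$. Obtain $b$ from the remaining terms by replacing $\bar u$ with $\tilde u_{U'}$.

The average of $|E_{U\setminus U'}(\tilde u_{U'}-\bar u)|$ over a $U$-slab is at most the average of $|\tilde u_{U'}-\bar u|$ over the $U'$-slab containing it. Also $|u^*-\bar u|\le\eta_*$. So Lemma 5.1 applies to all $U$-slabs, with shared batches.

Now $\|E_{U^c}(\tilde u_U-\bar u)\|_\infty\le\eta_r$. Substituting in the formula for $\bar u_S$ and summing over $S$ gives an array $\hat u$, a sum of functions of $r$ indices, with $\|\hat u-u^*\|_\infty\le(4^d+1)\eta_r$.

Let $\Pi$ be the $L_2$-projection on piecewise polynomials of degree at most $\lceil q\rceil$ in each variable, on a grid of mesh $1/m'$. It is bounded in the supremum norm, uniformly in $m'$. It preserves sums of functions of $r$ variables, and $\|\theta-\Pi\theta\|_\infty\le C(m')^{-q}$.

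Put $\theta_1=\Pi(\theta_0+\delta\hat u)$. For small $\eta_r$, $\|\Pi\theta-\theta_1\|_\infty\le\delta/4$. Take $m'\asymp\delta^{-1/q}$ so that $\|\theta-\Pi\theta\|_\infty\le\eta_*\delta/8$. Then $\|\theta-\theta_1\|_\infty\le\delta/2$.

On a refinement of this grid by a fixed factor, the piecewise polynomial $\Pi\theta-\theta_1$ oscillates by at most $\eta_*\delta/4$ on each cell. So $\theta-\theta_1$ oscillates by at most $\eta_*\delta/2$. The new mesh does not depend on the old one, so a single $C_*$ serves all stages. □

**PROOF OF THEOREM 5.1.** We may assume $\varepsilon<1/2$. The first stage is $\theta_0=0$, with constant $\delta$ and $m$. Passing from $\delta$ to $\delta/2$ uses at most $\delta^{-2-D_+/q}n^\varepsilon(\log n)^{O(1)}$ observations. These numbers grow geometrically. So for large $n$ the sample suffices to reach
$$\delta\le n^{-(1-2\varepsilon)q/(2q+D_+)}\le n^{-q/(2q+D_+)+\varepsilon},$$
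with $m\le n$ throughout.

Every loop is stopped at the bound established for it, so the time is always polynomial. All steps succeed w.o.p. Truncate the final function to $G$. The event of failure then contributes negligibly to the risk. □

**PROOF OF THEOREM 5.2.** Take $D'=D_-$ in case (a) and $D'=(D+d)/2$ in case (b). Use the family of Lemma 4.2, with $J,N$ from Lemma 4.3. Use the prior (4.1) at a scale $\delta=\delta_n\asymp n^{-q/(2q+D)}$. Then $n\delta^2\asymp m^D$.

Fix $x_0$ and put $\zeta=\{\theta_\sigma(x_0)-E\theta_\sigma(x_0)\}/\delta$, so that $|\zeta|\le1$. The letters are independent, their values are distinct, and some $\phi_u(x_0)$ is at least $2^{-r}$. Hence $E\zeta^2\ge c$.

The expression of a cumulant as a sum over partitions gives $|a_t|\le(Ct)^{Ct}\delta^t$. By Lemmas 3.1 and 4.3, every $T$ of degree at most $k$ satisfies $(ET\zeta)^2\le\rho_nET^2$, where
$$\rho_n=\sum_{t=1}^k\big(Ct^Cm^{D-D'}\big)^t .$$
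Since $D<D'$ and $m$ grows like a power of $n$, $\rho_n\to0$ for $k\le n^c$ with $c$ small.

Apply this to $T'=T-E\theta_\sigma(x_0)$, which has the same degree:
$$E(T'-\delta\zeta)^2\ge ET'^2-2\delta(\rho_nET'^2)^{1/2}+\delta^2E\zeta^2\ge\delta^2(E\zeta^2-\rho_n).$$
All constants are uniform in $x_0$. □

**PROOF OF COROLLARY 5.1.** For $r=1$, $D_-=d/2$ exceeds 1 when $d\ge3$. For $r\ge2$, $D_--r\ge1-(r+1)2^{-r}>0$. The lower bound follows by integrating Theorem 5.2 over $x$.

Under (A1)–(A4), the minimum distance estimate has $L_1$-risk $O(n^{-q/(2q+r)})$, uniformly over the model [Nicoleris and Yatracos (1997), Corollary 5.2]. After truncation its error is pointwise at most $\delta_n$. Its integrated mean squared error is therefore $O(\delta_nn^{-q/(2q+r)})=o(\delta_n^2)$. Finally, $D_+=1$ when $(d,r)=(2,1)$. □
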